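\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{On the Limit Law of the Discrete Cram\'er--von Mises Statistics\\
under Random Censorship: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le\~ao and Ohashi introduced a Cram\'er--von Mises test for the homogeneity of
right-censored discrete populations with infinitely many categories. Their main
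theorem says that the null limit is a weighted series of independent chi-squared
variables, and that the weights may be replaced by the eigenvalues of an
estimated covariance operator. We give a short proof of both assertions from the
central limit theorem for i.i.d.\ vectors and Doob's inequality. The estimated
operator is the exact conditional covariance of a Gaussian copy of the log-rank
process, so one truncation lemma treats the statistic and its estimated law, and
eigenvalues never have to be compared. The proof removes the moment assumptions
of the original theorem and shows that the estimated operator is non-negative for
every sample. The same lemma gives their limit theorems for general weighted
processes.
\end{abstract}

\noindent\textit{AMS subject classifications.} Primary 62G10, 62N03; secondary 60F05.

\noindent\textit{Keywords.} Cram\'er--von Mises statistics, log-rank statistics,
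discrete lifetimes, right censoring.

\tableofcontents

\section{Introduction}

Lifetimes are often counted in days, cycles or visits, and then ties do not
disappear as the sample grows. Often they are also observed only in part. In the
random censorship model, item $i$ of population $p=1,\dots,J$ has a lifetime
$W^p_i$ and an independent censoring time $C^p_i$. One records
$X^p_i=\min\{W^p_i,C^p_i\}$ and whether $X^p_i=W^p_i$. The homogeneity problem is
to test
\[
H_0:\quad W^1,\dots,W^J\ \text{have the same law},
\]
with no restriction on the $J$ censoring laws.

The usual tools are the weighted log-rank tests; see Gill~\cite{Gill} and
Andersen et al.~\cite{ABGK}. They can have little power when the hazards cross,
and for continuous lifetimes one remedy is a statistic of Cram\'er--von Mises
type, as in Schumacher~\cite{Schumacher}. For discrete lifetimes, Le\~ao and
Ohashi~\cite{LO} proposed
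\begin{equation}\label{intro}
CVM_n=\sum_{r}\sum_{q=1}^{J-1}\hat\phi_q^2(r)\,LR_q^2(r),
\end{equation}
where $LR_q(r)$ is a weighted log-rank statistic stopped at category $r$ and
$\hat\phi_q^2(r)$ estimates the variance of its last increment. Their main
result, \cite[Theorem~5.1]{LO}, has two parts. If the observed times are
integrable, then $CVM_n$ converges weakly under $H_0$ to a series
$\sum_j\lambda_j\chi_j^2$. If they are square-integrable, then the series formed
with estimated eigenvalues $\hat\lambda_j$ has the same limit.

The proof in \cite[Sections~7--11]{LO} is the only one we know. It constructs,
for each category, a filtration indexed by the items and applies a martingale
central limit theorem along it. It then establishes asymptotic independence
across categories and tightness in $\ell^2$. The second part needs a further
argument, based on an eigenvalue perturbation inequality, Lidskii's trace theorem
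and mixed moments of the numbers at risk.

We replace this by three observations. First, under $H_0$ each log-rank increment
is a bounded predictable matrix times a normalized sum of independent vectors.
The ordinary central limit theorem therefore handles any finite set of
categories. Second, the estimated covariance of an increment is a product
$R_nR_n^T$. Replacing the increment by $R_ng$, with $g$ standard normal, gives a
process whose squared norm has exactly the law of $\sum_j\hat\lambda_j\chi_j^2$
given the data. Third, for both processes the relevant second moments at category
$\ell$ are at most a constant times $\P(W^1=\ell)$. This is summable for every
lifetime law, so both can be truncated with no moment assumption.

The individual tools are known. For counting-process inference with discrete data
see Sengupta and Jammalamadaka~\cite{SJ}. Joint asymptotic normality of finitely
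many discrete hazard estimators, with independent components, is classical; see
Breslow and Crowley~\cite{BC} and, with left truncation, Lautier et
al.~\cite{LPY}. Passing from truncations to the whole series is the principle of
Billingsley~\cite[Theorem~3.2]{Billingsley}. It is used in \cite{LO}, and
Fern\'andez and Rivera~\cite{FR} build on it a general treatment of weighted
chi-squared limits and their bootstrap versions. Our tail estimate is a variant,
allowing random weights, of the use of Doob's inequality in
\cite[Section~8]{LO}. The Gaussian copy is in the spirit of the multiplier method
of Lin~\cite{Lin}, with multipliers attached to categories instead of items.
Calibration by estimated eigenvalues is studied for other statistics by Gretton
et al.~\cite{GFHS} and Edelmann~\cite{Edelmann}. Our contribution is the short
route to the theorem of \cite{LO} and the weaker hypotheses that come with it.

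Sections~\ref{model} and~\ref{logrank} set up the model and write the log-rank
statistics in matrix form. Section~\ref{cvm} states the main result,
Theorem~\ref{main}, which is proved in Section~\ref{proofmain}. It also states
Theorem~\ref{general}, which contains the two general limit theorems
\cite[Theorems~3.1 and~3.2]{LO} and is proved in Section~\ref{proofgeneral}. The
main result does not depend on it. Two short lemmas are proved in the Appendix.
No result of \cite{LO} is used.

\section{The Multiplicative Intensity Model for Discrete Lifetimes}\label{model}

Fix $J\ge2$. For $p=1,\dots,J$, let $W^p$ and $C^p$ be independent variables with
values in $\{1,2,\dots\}$, and put $X^p=W^p\wedge C^p$. The pairs
$(W^p_i,C^p_i)$, $i\ge1$, are copies of $(W^p,C^p)$, independent over all $i$ and
$p$. The sample sizes are $n_1,\dots,n_J$, and $n=\sum_pn_p$. Limits are taken
along any sequence of sample sizes with $\min_pn_p\to\infty$. We mark dependence
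on the sample sizes by a subscript $n$, or not at all, and we often omit the
category $\ell$. A quotient with zero denominator is zero. The Euclidean norm of
a vector or matrix is $|\cdot|$, the norm of the space $\ell^2$ of
square-summable sequences of vectors is $\|\cdot\|$, and $\Rightarrow$ denotes
weak convergence.

Put $\theta_p(\ell)=\P(X^p\ge\ell)$ and
$h_p(\ell)=\P(W^p=\ell)/\P(W^p\ge\ell)$. The numbers at risk and the numbers of
events are
\[
V_p(\ell)=\#\{i\le n_p:X^p_i\ge\ell\},\qquad
D_p(\ell)=\#\{i\le n_p:X^p_i=W^p_i=\ell\},
\]
with totals $V=\sum_pV_p$ and $D=\sum_pD_p$. The hazard estimators and the
residuals are
\[
\hat h_p=D_p/V_p,\qquad \varepsilon_p=D_p-h_pV_p,
\]
and $\hat h,\varepsilon$ are the corresponding vectors in $\R^J$.

Let $\F_\ell$ be generated by all the events $\{X^p_i=W^p_i=j\}$ and
$\{X^p_i=C^p_i=j\}$ with $j\le\ell$, and let $\F_\infty=\bigvee_\ell\F_\ell$. A
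process is \emph{predictable} if its value at $\ell$ is
$\F_{\ell-1}$-measurable. Each $V_p$ is predictable.

\begin{remark}\label{binomial}
Given $\F_{\ell-1}$, the counts $D_1(\ell),\dots,D_J(\ell)$ are independent and
binomial with parameters $(V_p(\ell),h_p(\ell))$. Indeed, the items are
independent, the event $\{X^p_i\ge\ell\}$ is an atom of the history of its item
up to $\ell-1$, and $\P(W^p=\ell\le C^p\mid X^p\ge\ell)=h_p(\ell)$ by the
independence of $W^p$ and $C^p$. In particular,
\begin{equation}\label{moments}
\E[\varepsilon(\ell)\mid\F_{\ell-1}]=0,\qquad
\E[\varepsilon(\ell)\varepsilon(\ell)^T\mid\F_{\ell-1}]
=\diag\big(V_ph_p(1-h_p)\big)(\ell).
\end{equation}
\end{remark}

\section{The Log-Rank Statistics}\label{logrank}

A \emph{weighted process} is a family $U=(U_{qp})_{q\ne p}$ of real predictable
processes, which may depend on the sample sizes. Let $A(\ell)$ be the $J\times J$
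matrix with $A_{qq}=\sum_{p\ne q}U_{qp}$ and $A_{qp}=-U_{qp}$ for $p\ne q$. The
log-rank statistics are
\[
LR_q(r)=\sum_{\ell\le r}\sum_{p\ne q}U_{qp}(\ell)\big[\hat h_q(\ell)-\hat h_p(\ell)\big],
\qquad\text{that is,}\qquad
LR(r)=\sum_{\ell\le r}A(\ell)\hat h(\ell).
\]
The covariance of an increment is estimated by
\begin{equation}\label{Qhat}
\hat Q=A\,\diag(v_p)\,A^T,\qquad v_p=\hat h_p(1-\hat h_p)/V_p .
\end{equation}
This is the estimator defined entry by entry in \cite[(3.3), (3.5)]{LO}, since
multiplying out gives, for $q\ne r$,
\begin{align*}
\hat Q_{qq}&=\sum_{p\ne q}U_{qp}^2v_p+\Big(\sum_{p\ne q}U_{qp}\Big)^2v_q,\\
\hat Q_{qr}&=\sum_{p\ne q,r}U_{qp}U_{rp}v_p
-\sum_{p\ne q}U_{qp}U_{rq}v_q-\sum_{p\ne r}U_{rp}U_{qr}v_r .
\end{align*}
We set
\[
\hat\phi_q=\hat Q_{qq}^{1/2},\qquad
\hat M=\diag(\hat\phi_1,\dots,\hat\phi_J),\qquad
\hat\Gamma(r)=\sum_{\ell\le r}\hat Q(\ell).
\]
When $\hat Q(\ell)$ has a deterministic limit $Q(\ell)$ in probability, $M$ and
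$\Gamma$ are formed from $Q$ in the same way. A subscript $0$ deletes the last
coordinate of a vector, or the last row and column of a matrix.

The class $\mathcal K$ consists of the weighted processes
\[
U_{qp}(\ell)=n^{-1/2}\,u_n(\ell)\,\frac{V_q(\ell)V_p(\ell)}{V(\ell)},
\]
where $u_n$ is predictable, $|u_n(\ell)|\le\kappa$ for a constant $\kappa$, and
$u_n(\ell)$ converges in probability to a number $\omega(\ell)$ for each $\ell$.
(The measurability condition imposed on $u_n$ in \cite{LO} implies
predictability.) For these weights,
\begin{equation}\label{AK}
A_{qp}=n^{-1/2}\,u_n\,(\delta_{qp}-V_q/V)\,V_p .
\end{equation}

\section{The Cram\'er--von Mises Statistics}\label{cvm}

\subsection{Weights in the Class $\mathcal K$}

Assume that $n_p/n\to b_p\in[0,1]$ for every $p$. The observed and the limiting
ranges of categories have endpoints
\begin{align*}
d^l_n&=\inf\{\ell:D(\ell)>0\}, &
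d^u_n&=\sup\{\ell:\min\nolimits_pV_p(\ell)>0\},\\
d^l&=\inf\{\ell:\textstyle\sum_pb_ph_p(\ell)>0\}, &
d^u&=\sup\{\ell:\min\nolimits_p\theta_p(\ell)>0\}\le\infty .
\end{align*}
The statistic $CVM_n$ is \eqref{intro} with $r$ running from $d^l_n$ to $d^u_n$.
For $\ell\le d^u$ the limit $Q_0(\ell)$ of $\hat Q_0(\ell)$ exists; it is
computed in Section~\ref{proofmain}. Let
$L=\{\ell:d^l_n\le\ell\le d^u_n,\ D(\ell)>0\}$. The limiting covariance operator
and its estimator are the block matrices
\begin{equation}\label{Y}
\Y_0=\big[M_0(r)\Gamma_0(r\wedge s)M_0(s)\big]_{d^l\le r,s\le d^u},\qquad
\hat\Y_0=\big[\hat M_0(r)\hat\Gamma_0(r\wedge s)\hat M_0(s)\big]_{r,s\in L}.
\end{equation}
Write $\lambda_j$ and $\hat\lambda_j$ for their eigenvalues, counted with
multiplicity, and put
\[
\Lambda=\sum_j\lambda_j\chi_j^2,\qquad \Lambda_n=\sum_j\hat\lambda_j\chi_j^2 .
\]
Here the $\chi_j^2$ are i.i.d.\ chi-squared variables with one degree of freedom,
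independent of $\F_\infty$.

\begin{theorem}\label{main}
Let $U\in\mathcal K$, let $n_p/n\to b_p$ for every $p$, and assume $H_0$. Then
$\Y_0$ is a non-negative operator with finite trace, and the following hold.
\begin{itemize}
\item[(i)] $CVM_n\Rightarrow\Lambda$.
\item[(ii)] $\hat\Y_0$ is non-negative for every sample, and
$\E[f(\Lambda_n)\mid\F_\infty]\to\E f(\Lambda)$ in $L^1$ for every bounded
continuous $f$. In particular, $\Lambda_n\Rightarrow\Lambda$.
\end{itemize}
\end{theorem}

\begin{remark}
Theorem~\ref{main} contains \cite[Theorem~5.1]{LO}. There, (i) is obtained for
integrable $X^p$, and the unconditional form of (ii) for square-integrable $X^p$.
Also, $\Lambda_n$ is there multiplied by the indicator of
$\{\hat\Y_0\text{ is non-negative}\}$, and the probability of this event is
asserted to tend to one. By (ii) the event always occurs.
\end{remark}

\begin{remark}
In the quadratic forms printed in \cite{LO}, the off-diagonal blocks of \eqref{Y}
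appear transposed, which makes no difference if $J=2$. The operator is stated and
used there as the covariance of the limit process, and this forces the order of
the factors in \eqref{Y}.
\end{remark}

\begin{remark}
The conditional form of (ii) justifies the $P$-value. If $\Y_0\ne0$, then
$\Lambda$ has a continuous distribution function. By (ii) and P\'olya's theorem,
the conditional distribution function $\hat F_n$ of $\Lambda_n$ converges to it
uniformly, in probability. By (i), $1-\hat F_n(CVM_n)$ is then asymptotically
uniform on $[0,1]$.
\end{remark}

\subsection{General Weighted Processes}

Now let $U$ be any weighted process, and do not assume $H_0$. Let $a_p(\ell)$ be
the $p$-th column of $A(\ell)$, and put
\[
\xi=\sum_pa_p\frac{\varepsilon_p}{V_p},\qquad
S_n(r)=\sum_{\ell\le r}\xi(\ell),\qquad
K_{n,p}=\frac{a_pa_p^T}{V_p},
\]
so that $\hat Q=\sum_p\hat h_p(1-\hat h_p)K_{n,p}$. We make two assumptions.

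\medskip
\noindent\textbf{(M)} For each $p$ there are deterministic matrices $K_p(\ell)$
with $\sum_\ell|K_p(\ell)|<\infty$ such that
$\sum_\ell|K_{n,p}(\ell)-K_p(\ell)|\to0$ in probability.

\medskip
\noindent\textbf{(S)} The random positive integers $\tau^l_n\le\tau^u_n$ converge
in probability to constants $\tau^l<\infty$ and $\tau^u\le\infty$, and
$\theta_p(\ell)>0$ for every $p$ and every integer $\ell\le\tau^u$.

\medskip
\noindent Put $Q=\sum_ph_p(1-h_p)K_p$. Let $w_n$ and $w$ be the indicator
functions of $[\tau^l_n,\tau^u_n]$ and $[\tau^l,\tau^u]$.

\begin{theorem}\label{general}
Under \textbf{(M)} and \textbf{(S)} the following hold.
\begin{itemize}
\item[(i)] $\sum_\ell w_n(\ell)\xi(\ell)\Rightarrow N\big(0,\sum_\ell w(\ell)Q(\ell)\big)$,
and $\sum_\ell w_n(\ell)\hat Q(\ell)\to\sum_\ell w(\ell)Q(\ell)$ in probability.
\item[(ii)] Both $\big(w(r)M(r)S_n(r)\big)_{r\ge1}$ and
$\big(w_n(r)\hat M(r)S_n(r)\big)_{r\ge1}$ converge weakly in $\ell^2$ to the
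centered Gaussian law whose covariance operator $\Y$ has blocks
$w(r)w(s)M(r)\Gamma(r\wedge s)M(s)$. Their squared norms converge weakly to
$\sum_j\lambda_j\chi_j^2$, where the $\lambda_j$ are now the eigenvalues of $\Y$.
\end{itemize}
\end{theorem}

\begin{remark}
Parts (i) and (ii) contain \cite[Theorems~3.1 and~3.2]{LO}, which are stated for
$J\ge3$. Indeed, every entry of $K_{n,p}$ is a finite signed sum of terms
\[
U_{pq}U_{pr}/V_p,\qquad U_{qp}U_{rp}/V_p,\qquad U_{pq}U_{rp}/V_p\qquad(q,r\ne p).
\]
Hypotheses (M3$'$), (M4$'$) and (H1$'$) of \cite{LO} require each such term to
converge in $\ell^1$, in probability, to a deterministic sequence. Their moment
conditions make that sequence summable, by Fatou's lemma. So they imply
\textbf{(M)}, and (S1)--(S2) there imply \textbf{(S)}. The Lyapunov condition
(M2) of \cite{LO} is not needed.
\end{remark}

\section{Proof of Theorem~\ref{main}}\label{proofmain}

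For a sequence $m$ of $d\times d$ matrices and a sequence $x$ of vectors in
$\R^d$, write
\[
\Phi(m,x)=\Big(m(r)\sum_{\ell\le r}x(\ell)\Big)_{r\ge1}.
\]
Let $g(1),g(2),\dots$ be i.i.d.\ standard normal vectors in $\R^J$, independent
of $\F_\infty$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{trunc}
For each $n\le\infty$, let $x_n$ be a martingale difference sequence in $\R^d$,
for some filtration, and let $m_n$ be any sequence of random $d\times d$
matrices. Suppose that $c_n(\ell)=\E|x_n(\ell)|^2+\E|m_n(\ell)|^2$ satisfies
\begin{equation}\label{tails}
\sup_{n\le\infty}\sum_\ell c_n(\ell)<\infty,\qquad
\lim_{k\to\infty}\limsup_{n\to\infty}\sum_{\ell>k}c_n(\ell)=0 .
\end{equation}
If $(m_n(\ell),x_n(\ell))_{\ell\le k}\Rightarrow(m_\infty(\ell),x_\infty(\ell))_{\ell\le k}$
for every $k$, then $\Phi(m_n,x_n)\Rightarrow\Phi(m_\infty,x_\infty)$ in
$\ell^2$. The same is true with convergence in probability in both hypothesis and
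conclusion.
\end{lemma}

\begin{lemma}\label{gauss}
Let $m(\ell)$ be diagonal $d\times d$ matrices and $R(\ell)$ be $d\times J$
matrices, both deterministic and square-summable. Then $G=\Phi(m,Rg)$ is a
centered Gaussian element of $\ell^2$. Its covariance operator is non-negative,
has finite trace, and has blocks
$m(r)\big(\sum_{\ell\le r\wedge s}R(\ell)R(\ell)^T\big)m(s)$. If $\mu_j$ are its
eigenvalues, then $\|G\|^2$ has the law of $\sum_j\mu_j\chi_j^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
Write $h$ for the common hazard.

\smallskip
\noindent\textit{Step 1: both variables are squared norms.}
The indicator $I_n(\ell)=\one\{\ell\le d^u_n\}=\one\{\min_pV_p(\ell)>0\}$ is
predictable. Define
\begin{align*}
B_n&=I_nu_n\,\big(\delta_{qp}-V_q/V\big)_{q<J,\;p\le J}, &
Z_n&=n^{-1/2}\varepsilon,\\
R_n&=B_n\diag\Big(\sqrt{V_p\hat h_p(1-\hat h_p)/n}\Big), &
m_n&=I_n\hat M_0 .
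\end{align*}
Since $\sum_p(\delta_{qp}-V_q/V)V_ph=0$, formulas \eqref{AK} and \eqref{Qhat}
give
\[
I_n\,(A\hat h)_0=B_nZ_n,\qquad I_n\,\hat Q_0=R_nR_n^T .
\]
So the diagonal entries of $m_n$ are the lengths of the rows of $R_n$. In
particular $|m_n|=|R_n|$, and both matrices vanish outside $L$. Put
\[
G_n=\Phi(m_n,B_nZ_n),\qquad \hat G_n=\Phi(m_n,R_ng).
\]
Then $CVM_n=\|G_n\|^2$. By Lemma~\ref{gauss}, applied conditionally on
$\F_\infty$, the covariance of $\hat G_n$ is $\hat\Y_0$ with zero rows and
columns added. Hence $\hat\Y_0$ is non-negative, and $\|\hat G_n\|^2$ has the
same conditional law as $\Lambda_n$.

\smallskip
\noindent\textit{Step 2: finitely many categories.}
If $\ell>d^u$, then $I_n(\ell)=0$ a.s. If $\ell\le d^u$, then
$\sum_pb_p\theta_p(\ell)>0$, and the law of large numbers gives $I_n\to1$,
$V_p/n\to b_p\theta_p$ and $\hat h_p\to h$. Thus, at every category and in
probability, $B_n\to B$ and $R_n\to R:=B\Sigma$, where
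\[
B=\one\{\ell\le d^u\}\,\omega\,
\Big(\delta_{qp}-\frac{b_q\theta_q}{\sum_jb_j\theta_j}\Big)_{q<J,\;p\le J},
\qquad
\Sigma=\diag\Big(\sqrt{b_p\theta_ph(1-h)}\Big).
\]
Hence also $m_n\to m$, the diagonal matrix of the row lengths of $R$. For
$\ell\le d^u$ we get $Q_0=RR^T$ and $M_0=m$. Both $R$ and $m$ vanish for
$\ell>d^u$, and for $\ell<d^l$, where $h=0$.

The vector $(\varepsilon_p(\ell))_{\ell\le k}$ is a sum of $n_p$ i.i.d.\ bounded
vectors. By \eqref{moments} they are centered, with uncorrelated coordinates of
variances $\theta_p(\ell)h(\ell)(1-h(\ell))$. The populations are independent, so
the central limit theorem gives
$(Z_n(\ell))_{\ell\le k}\Rightarrow(\Sigma(\ell)g(\ell))_{\ell\le k}$. By
Slutsky's lemma, on the categories $\ell\le k$,
\begin{equation}\label{fidi}
(m_n,B_nZ_n)\Rightarrow(m,Rg),\qquad
(m_n,R_ng)\to(m,Rg)\ \text{ in probability}.
\end{equation}

\smallskip
\noindent\textit{Step 3: the tails.}
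The matrix $B_n$ is predictable and its entries are bounded by $\kappa$. By
\eqref{moments}, $B_nZ_n$ is a martingale difference sequence for $(\F_\ell)$.
The sequences $R_ng$ and $Rg$ are martingale differences for the filtration
generated by $\F_\infty$ and $g(1),\dots,g(\ell)$. From \eqref{moments} and
$V_p\hat h_p=D_p$,
\[
\E|B_nZ_n|^2\le J\kappa^2\,\frac{h\,\E V}{n},\qquad
\E|R_ng|^2=\E|R_n|^2=\E|m_n|^2\le J\kappa^2\,\frac{\E D}{n}.
\]
Now $h(\ell)\E V(\ell)=\E D(\ell)\le n\P(W^1=\ell)$. So all these moments are at
most $J\kappa^2\P(W^1=\ell)$, and by Fatou's lemma so is
$\E|Rg|^2=|R|^2=|m|^2$. This bound is summable and does not depend on $n$, so
\eqref{tails} holds for both sequences in \eqref{fidi}.

Lemma~\ref{trunc} now gives, with $G=\Phi(m,Rg)$,
\[
G_n\Rightarrow G,\qquad \hat G_n\to G\ \text{ in probability}.
\]
By Lemma~\ref{gauss}, the covariance of $G$ is $\Y_0$ with zero rows and columns
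added. Thus $\Y_0$ is non-negative with finite trace, and $\|G\|^2$ has the law
of $\Lambda$. This proves (i). Since $G$ is independent of $\F_\infty$, bounded
convergence gives
\[
\E\big|\E[f(\Lambda_n)\mid\F_\infty]-\E f(\Lambda)\big|
\le\E\big|f(\|\hat G_n\|^2)-f(\|G\|^2)\big|\to0,
\]
which proves (ii).
\end{proof}

\section{Proof of Theorem~\ref{general}}\label{proofgeneral}

Two changes are needed. Assumption \textbf{(M)} gives no bound on expectations,
so we stop the weights, as in the usual proof of Lenglart's
inequality~\cite{Lenglart}. It also allows the signs of the weights to fluctuate,
so we replace Slutsky's lemma by the standard argument with conditional
characteristic functions.

\begin{proof}[Proof of Theorem~\ref{general}]
\textit{Step 1: stopping.}
If $\tau^u<\infty$, then $\P(\tau^u_n=\tau^u)\to1$, so we may set $A(\ell)=0$ and
$K_p(\ell)=0$ for $\ell>\tau^u$. Let $\rho_n=\sum_p\tr K_{n,p}$ and
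$\rho=\sum_p\tr K_p$. Multiply $A(\ell)$ by the predictable indicator of the
event
\[
\sum_{j\le\ell}\rho_n(j)\le1+\sum_{j\ge1}\rho(j).
\]
By \textbf{(M)}, with probability tending to one all these indicators equal one.
So the change affects neither the hypotheses nor the conclusions. After it,
$\sum_\ell\rho_n(\ell)\le1+\sum_\ell\rho(\ell)$ surely, and bounded convergence
gives
\begin{equation}\label{rho}
\sum_{\ell>k}\E\rho_n(\ell)\to\sum_{\ell>k}\rho(\ell)\qquad(k\ge0).
\end{equation}
By \eqref{moments}, $\xi$ is now a square-integrable martingale difference
sequence, and
\begin{equation}\label{dom}
\E|\xi|^2\le\E\rho_n,\qquad
|\hat Q|\le\tr\hat Q=|\hat M|^2\le\rho_n,\qquad
|Q|\le\tr Q=|M|^2\le\rho .
\end{equation}

\smallskip
\noindent\textit{Step 2: finitely many categories.}
Let $\psi_{v,h}$ be the characteristic function of $(N-vh)/\sqrt v$, where $N$ is
binomial with parameters $(v,h)$. By the de Moivre--Laplace theorem,
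$\psi_{v,h}(y)\to e^{-h(1-h)y^2/2}$ as $v\to\infty$, uniformly for bounded $y$.
Fix $\ell\le\tau^u$ and $t\in\R^J$, and put $y_p=\langle t,a_p\rangle/\sqrt{V_p}$.
In probability, $V_p\to\infty$ and
$y_p^2=\langle K_{n,p}t,t\rangle\to\langle K_pt,t\rangle$. So
Remark~\ref{binomial} gives
\[
\E\big[e^{\mathrm i\langle t,\xi(\ell)\rangle}\mid\F_{\ell-1}\big]
=\prod_p\psi_{V_p,h_p}(y_p)\to e^{-\langle Q(\ell)t,t\rangle/2}
\]
in probability, and hence in $L^1$. For $\ell>\tau^u$ both sides equal one.
Conditioning successively on $\F_{k-1},\dots,\F_0$, we obtain
\[
\E\exp\Big(\mathrm i\sum_{\ell\le k}\langle t_\ell,\xi(\ell)\rangle\Big)
\to\exp\Big(-\frac12\sum_{\ell\le k}\langle Q(\ell)t_\ell,t_\ell\rangle\Big).
\]
That is, $(\xi(\ell))_{\ell\le k}\Rightarrow(Q(\ell)^{1/2}g(\ell))_{\ell\le k}$.
Moreover, at each category $w_n\to w$, $\hat Q\to Q$ and $\hat M\to M$ in
probability, by \textbf{(M)}, \textbf{(S)} and the law of large numbers.

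\smallskip
\noindent\textit{Step 3: the tails.}
Take $x_n=\xi$, $x_\infty=Q^{1/2}g$ and $m_\infty=wM$, with either $m_n=wM$ or
$m_n=w_n\hat M$. Condition \eqref{tails} follows from \eqref{rho} and
\eqref{dom}. So Step~2 and Lemmas~\ref{trunc} and~\ref{gauss} give (ii).

For (i), the sums over $\ell\le k$ converge by Step~2. Since $w_n$ is the
indicator of an interval, Doob's inequality and \eqref{dom} give
\begin{align*}
\E\Big|\sum_{\ell>k}w_n(\ell)\xi(\ell)\Big|
&\le2\,\E\sup_{r>k}\Big|\sum_{k<\ell\le r}\xi(\ell)\Big|
\le4\Big(\sum_{\ell>k}\E\rho_n(\ell)\Big)^{1/2},\\
\E\Big|\sum_{\ell>k}w_n(\ell)\hat Q(\ell)\Big|&\le\sum_{\ell>k}\E\rho_n(\ell).
\end{align*}
The limiting sums obey the same bounds with $\rho$ in place of $\E\rho_n$. By
\eqref{rho}, we may let $n\to\infty$ and then $k\to\infty$, as at the end of the
proof of Lemma~\ref{trunc}.
\end{proof}

\section{Appendix}

\subsection{Proof of Lemma~\ref{trunc}}

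Write $\Phi_n=\Phi(m_n,x_n)$, and let $\Phi_n^k$ be $\Phi_n$ with all terms after
the $k$-th replaced by zero. Then
\[
\|\Phi_n-\Phi_n^k\|\le
\sup_r\Big|\sum_{\ell\le r}x_n(\ell)\Big|\;\Big(\sum_{r>k}|m_n(r)|^2\Big)^{1/2}.
\]
By Doob's inequality, the supremum has second moment at most
$4\sum_\ell\E|x_n(\ell)|^2$. The Cauchy--Schwarz inequality therefore gives, for
$n\le\infty$,
\[
\E\|\Phi_n-\Phi_n^k\|\le\eta_n(k):=
2\Big(\sum_\ell c_n(\ell)\Big)^{1/2}\Big(\sum_{\ell>k}c_n(\ell)\Big)^{1/2}.
\]
The case $k=0$ shows that $\Phi_n\in\ell^2$ a.s. For bounded $1$-Lipschitz
$f:\ell^2\to\R$,
\[
|\E f(\Phi_n)-\E f(\Phi_\infty)|
\le|\E f(\Phi_n^k)-\E f(\Phi_\infty^k)|+\eta_n(k)+\eta_\infty(k).
\]
The first term on the right tends to zero as $n\to\infty$, because $\Phi_n^k$ is
a continuous function of $(m_n(\ell),x_n(\ell))_{\ell\le k}$. Letting
$k\to\infty$ afterwards and using \eqref{tails} proves weak convergence. For
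convergence in probability, argue in the same way from
\[
\E\big(1\wedge\|\Phi_n-\Phi_\infty\|\big)
\le\E\big(1\wedge\|\Phi_n^k-\Phi_\infty^k\|\big)+\eta_n(k)+\eta_\infty(k).
\]
\qed

\subsection{Proof of Lemma~\ref{gauss}}

The independence of the $g(\ell)$ gives the stated blocks and the bound
$\E\|G\|^2\le\sum_r|m(r)|^2\sum_\ell|R(\ell)|^2<\infty$. For $a\in\ell^2$, the
variable $\langle G,a\rangle$ is an $L^2$ limit of finite linear combinations of
coordinates of $g$, so it is centered normal. The covariance operator is
non-negative with finite trace $\E\|G\|^2$. It is therefore compact and has an
orthonormal basis of eigenvectors $e_j$, with eigenvalues $\mu_j$. The variables
$\langle G,e_j\rangle$ are jointly normal and uncorrelated, hence independent,
with variances $\mu_j$. Finally, $\|G\|^2=\sum_j\langle G,e_j\rangle^2$. \qed

\begin{thebibliography}{99}

\bibitem{ABGK} Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1982).
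Linear nonparametric tests for comparison of counting processes, with
applications to censored survival data. \textit{Internat. Statist. Rev.}
\textbf{50}, 219--258.

\bibitem{Billingsley} Billingsley, P. (1999). \textit{Convergence of Probability
Measures}, 2nd ed. Wiley, New York.

\bibitem{BC} Breslow, N. and Crowley, J. (1974). A large sample study of the life
table and product limit estimates under random censorship. \textit{Ann. Statist.}
\textbf{2}, 437--453.

\bibitem{Edelmann} Edelmann, D. (2026). Approximating the null distribution of
generalized distance covariance. arXiv:2608.23793.

\bibitem{FR} Fern\'andez, T. and Rivera, N. (2022). A general framework for the
analysis of kernel-based tests. arXiv:2209.00124.

\bibitem{Gill} Gill, R. D. (1980). \textit{Censoring and Stochastic Integrals}.
Mathematical Centre Tracts 124, Amsterdam.

\bibitem{GFHS} Gretton, A., Fukumizu, K., Harchaoui, Z. and Sriperumbudur, B. K.
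(2009). A fast, consistent kernel two-sample test. \textit{Advances in Neural
Information Processing Systems} \textbf{22}.

\bibitem{LPY} Lautier, J. P., Pozdnyakov, V. and Yan, J. (2022). Pricing
time-to-event contingent cash flows: a discrete-time survival analysis approach.
arXiv:2201.04981.

\bibitem{LO} Le\~ao, D. and Ohashi, A. (2012). On the discrete Cram\'er-von Mises
statistics under random censorship. arXiv:1201.2377.

\bibitem{Lenglart} Lenglart, E. (1977). Relation de domination entre deux
processus. \textit{Ann. Inst. H. Poincar\'e Sect. B} \textbf{13}, 171--179.

\bibitem{Lin} Lin, D. Y. (1997). Non-parametric inference for cumulative
incidence functions in competing risks studies. \textit{Stat. Med.} \textbf{16},
901--910.

\bibitem{Schumacher} Schumacher, M. (1984). Two-sample tests of Cram\'er--von
Mises- and Kolmogorov--Smirnov-type for randomly censored data.
\textit{Internat. Statist. Rev.} \textbf{52}, 263--281.

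\bibitem{SJ} Sengupta, D. and Jammalamadaka, S. R. (1993). Inference from
discrete life history data: a counting process approach. \textit{Scand. J.
Statist.} \textbf{20}, 51--61.

\end{thebibliography}

\end{document}
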